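# Minimax sample complexity of distributionally robust level-set estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The performance $f(x,w)$ of a product depends on a design $x\in\mathbb R^k$ and a random environment $w\in\mathbb R^d$. Distributionally robust level-set estimation asks which designs meet a requirement with probability above $\alpha$ under every distribution in a given family. We determine, up to logarithmic factors, how many noisy evaluations of a $\nu$-smooth function with a regular failure boundary are needed to solve this problem to accuracy $\xi$. For divergence balls the answer is $\xi^{-2-k/\nu}$, with no $d$ in the exponent. For Euclidean Wasserstein balls it is $\xi^{-2-k/\nu-(d-1)(1/\nu-1/2)_+}$, so the environment leaves the exponent exactly at $\nu=2$. For Wasserstein balls in the $L_1$- or $L_\infty$-norm, and for Gaussian maximum mean discrepancy balls at almost every $\alpha$, it is $\xi^{-2-(k+d-1)/\nu}$, the cost of learning the whole failure boundary. We also prove that methods which certify designs through pointwise confidence bounds on $f$ pay this last cost even in the easier cases, whatever their acquisition function.

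## 1. Introduction

A product that works on the test bench may fail in service, where load, temperature and other conditions are outside the designer's control. Write $f(x,w)$ for its performance at design $x\in\mathcal X$ and environment $w\in\Omega$, and $h$ for the required performance. Both arguments can be set in an experiment, but experiments are noisy and costly. If the law of $w$ is only known to lie in a family $\mathcal A$, the reliability of a design is its distributionally robust probability threshold robustness (DRPTR),

$$F(x)=\inf_{P\in\mathcal A}P\big(f(x,w)>h\big).$$

Inatsu, Iwazaki and Takeuchi [1] introduced the level-set estimation (LSE) problem of finding $H=\{x:F(x)>\alpha\}$ with few experiments.

Their method bounds $f$ pointwise and passes the bounds on to $F$. Yet the desired output is one bit per design, and $w$ has been integrated out of it. This raises two questions. Must one pay for the dimension of the environment? Does distributional robustness make the problem harder?

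We answer both for the three standard kinds of family $\mathcal A$: divergence, Wasserstein and maximum mean discrepancy (MMD) balls. With $k$ design variables, $d$ environmental variables and smoothness $\nu>1$, the minimax cost is a power of $1/\xi$, up to logarithms:

| Family $\mathcal A$ | Exponent of $1/\xi$ |
|---|---|
| One distribution, or a divergence ball | $2+\frac k\nu$ |
| Wasserstein, Euclidean norm | $2+\frac k\nu+(d-1)\big(\frac1\nu-\frac12\big)_+$ |
| Wasserstein, $L_q$-norm, $1<q<\infty$, one design | $2+(d-1)\big(\frac1\nu-\frac1{\max\{q,2\}}\big)_+$ |
| Wasserstein, $L_1$- or $L_\infty$-norm; Gaussian MMD | $2+\frac{k+d-1}\nu$ |

For one design with $d=10$ and $\nu=2$, replacing the Euclidean norm by the $L_1$-norm raises the cost from about $\xi^{-2}$ to about $\xi^{-6.5}$.

The differences come from how far the worst-case distribution moves mass to exploit a small protrusion of the failure region. For a protrusion of height $\xi$, a divergence ball only reweights the mass already there. A Euclidean Wasserstein ball gathers mass from a patch of width $\sqrt\xi$. A Gaussian MMD ball can gather it from almost a constant fraction of the boundary. An optimal method searches a few randomly chosen patches of the relevant width.

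### 1.1. Related work

The method of [1] is analyzed under a Gaussian process (GP) prior on finite sets. Its stopping bound is of order at least $\xi^{-4}$, and is proved by showing that the posterior variance becomes small everywhere. Later methods for robust chance constraints [2] and general robustness measures [3, 4] also propagate pointwise intervals. Robust Bayesian optimization of expectations has been studied for MMD balls [5] and $\chi^2$ balls [6], and lower bounds are known for adversarially perturbed inputs [7]. Wasserstein worst-case probabilities of known sets are simulated in [8]. We know of no published work that determines how the evaluation cost of the present problem depends on $\mathcal A$.

Adaptive estimation of an entire boundary is well understood [9, 10, 11], and our upper bound for the last row is that standard refinement argument. Multilevel Monte Carlo is due to Heinrich and Giles [12, 13]. It was combined with selective refinement for failure probabilities in [14, 15]. For one design, the first row's upper bound is essentially [15] together with the reduction in [16]. Our Wasserstein search resembles optimistic optimization [17]. Its analysis adapts Minty's parametrization of monotone sets [18] and the injectivity argument behind displacement interpolation [19].

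### 1.2. Contributions

- We give a method that estimates $F$ uniformly at the rates in the table. The main step is a sharp bound on how much of the boundary is nearly closest to a random environment.
- We prove matching lower bounds for all adaptive, randomized methods.
- We prove that certification by pointwise confidence bounds cannot beat the last row.
- Under common GP priors, we obtain the cost $\xi^{-2}\log^4(1/\xi)$ for divergence and Euclidean Wasserstein balls in every dimension.

## 2. Preliminary

Let $\mathcal X=[0,1]^k$, where $k=0$ means a single design. Let $\Omega\subset\mathbb R^d$ be compact and convex with nonempty interior. An evaluation at a chosen $(x,w)$ returns $f(x,w)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. Subtracting $h$ from $f$, we take $h=0$. We write $|\cdot|$ for the Euclidean norm.

**Function class.** For $\nu>1$, $B>0$ and $\tau\in(0,1]$, let $\mathcal F$ consist of the functions satisfying:

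- **(A1)** The partial derivatives of order at most $\lceil\nu\rceil-1$ are bounded by $B$. Those of order $\lceil\nu\rceil-1$ are Hölder with exponent $\nu-\lceil\nu\rceil+1$ and constant $B$.
- **(A2)** If $|f(x,w)|\le\tau$, there is a unit vector $v\in\mathbb R^d$ with $\langle\nabla_wf(x,w),v\rangle\ge\tau$ and $w+tv\in\Omega$ for all $|t|\le\tau$.

Condition (A2) says that the failure boundary is regular. Without it, an arbitrarily small change in $f$ can create a new failure point and make the Wasserstein or MMD value of $F$ jump.

**Candidate distributions.** Let $P^*$ be a known reference distribution whose density on $\Omega$ is bounded above and away from zero. For $\epsilon>0$, we consider three families of distributions on $\Omega$.

- **(D)** $\mathcal A=\{P\ll P^*:\int\phi(dP/dP^*)\,dP^*\le\epsilon\}$, where $\phi:[0,\infty)\to[0,\infty)$ is convex and vanishes exactly at $1$. Here we also allow $\epsilon=0$. The choice $\phi(t)=|t-1|$ corresponds to the $L1$ ball of [1].
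- **(W)** $\mathcal A=\{P:W_p(P,P^*)\le\epsilon\}$, where $W_p$ is the Wasserstein distance of order $p\in[1,\infty)$ for the $L_q$-norm $\|\cdot\|$, $q\in[1,\infty]$.
- **(M)** $\mathcal A=\{P:\|\mu_P-\mu_{P^*}\|_{\mathcal H}\le\epsilon\}$, where $\mathcal H$ is the reproducing kernel Hilbert space of $\mathsf K(w,w')=\exp(-|w-w'|^2/(2\ell^2))$ and $\mu_P=\int\mathsf K(\cdot,w)\,dP(w)$.

Define the failure set $S_x=\{w\in\Omega:f(x,w)\le0\}$ and $V(S)=\sup_{P\in\mathcal A}P(S)$. Then $F(x)=1-V(S_x)$.

In case (D), $V(S)=\Psi(P^*(S))$ for a known concave function $\Psi$ ([16]; see Lemma A.2). In case (W), strong duality [20, Theorem 1] gives, for nonempty closed $S$,

$$V(S)=\min_{0\le\lambda\le\epsilon^{-p}}\Big\{\lambda\epsilon^p+\mathbb E_{w\sim P^*}G_\lambda\big(\operatorname{dist}(w,S)\big)\Big\},\qquad G_\lambda(t)=(1-\lambda t^p)_+. \tag{2.1}$$

Here the distance is taken in $\|\cdot\|$. Larger $\lambda$ can be omitted because $\lambda=0$ gives the value $1$. Each $G_\lambda$ is $(p/\epsilon)$-Lipschitz.

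**Accuracy.** Fix $\alpha\in(0,1)$ and $\delta\in(0,1/10]$. A method makes a random number $T$ of evaluations and partitions $\mathcal X$ into $\hat H$ and $\hat L$. As in [1], the loss $e_\alpha(x)$ is $(\alpha-F(x))_+$ on $\hat H$ and $(F(x)-\alpha)_+$ on $\hat L$. The method is *$\xi$-accurate* if $\mathbb P_f(\sup_xe_\alpha(x)\le\xi)\ge1-\delta$ for every $f\in\mathcal F$.

Our rates are expressed through

$$\kappa=k+(d-1)\Big(1-\frac\nu\theta\Big)_+,\qquad 
\theta=\begin{cases}1&\text{in (D)},\\ \max\{q,2\}&\text{in (W) with }1<q<\infty,\\ \infty&\text{in (W) with }q\in\{1,\infty\},\text{ and in (M)}.\end{cases}$$

Throughout, $\xi$ is sufficiently small and $\Lambda=\log(1/\xi)$. The positive constants $c,C$ may change between occurrences. They may depend on all fixed parameters, including $d$, but not on $\xi$, $f$ or the levels defined below. The letter $K$ denotes a sufficiently large constant of this kind.

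## 3. Proposed method

We describe a method with error at most $C\xi$. Running it with $\xi/C$ in place of $\xi$ gives error $\xi$.

### 3.1. Local approximation of the failure set

Let $r_j=2^{-j}$. A *level-$j$ cell* is a half-open dyadic cube of side $r_j$ in $\mathbb R^{k+d}$ that meets $\mathcal X\times\Omega$. By convexity, $\mathcal X\times\Omega$ contains a cube of side $cr_j$ within distance $Cr_j$ of the cell.

To *open* the cell, we place a regular grid with $\lceil\nu\rceil$ nodes per axis on that cube. We average $\lceil K\Lambda r_j^{-2\nu}\rceil$ observations at each node and interpolate by a tensor-product polynomial. Interpolation is stable uniformly in $j$ and reproduces the Taylor polynomial of $f$. Hence, if every average is within $r_j^\nu$ of its mean, the error on the cell is at most $a_j=Ar_j^\nu$, for a constant $A$.

Let $j_0\ge0$ be the first level with $2a_{j_0}\le c_0$, where $c_0$ is the constant of Lemma A.1. Let $j_1$ be the first level with $a_{j_1}\le\xi$. We use levels $j_0,\dots,j_1$ and never open a cell twice.

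For the analysis, the noise for all cells is drawn in advance. This defines piecewise polynomials $f_j$ everywhere, and opening a cell reveals one piece. Let $\mathcal E$ be the event that $|f_j-f|\le a_j$ everywhere, at all these levels.

Starting from $U_{j_0-1}=\hat S_{j_0-1}=\mathcal X\times\Omega$, define the undecided set and the estimated failure set by

$$U_j=U_{j-1}\cap\{|f_j|\le a_j\},\qquad \hat S_j=\hat S_{j-1}\setminus\big(U_{j-1}\cap\{f_j>a_j\}\big).$$

We write $\hat S_j(x)$ for the section at $x$. On $\mathcal E$,

$$U_j\subset\{|f|\le2a_j\},\qquad \{f\le0\}\subset\hat S_j\subset\{f\le2a_j\}. \tag{3.1}$$

To pass from level $j-1$ to level $j$ on a region $Z$, it suffices to open the level-$j$ cells that meet $Z\cap U_{j-1}$.

### 3.2. Selection of evaluation points

For $\theta<\infty$, we estimate a quantity $I_{j_1}$ by sampling variables $Y_j$ with mean $I_j-I_{j-1}$.

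**Case (D).** Put $I_j(x)=P^*(\hat S_j(x))$. Let $\mathcal Q_j$ be the set of dyadic cubes of side $r_j$ in $\mathbb R^d$ that meet $\Omega$. Draw $Q$ uniformly from $\mathcal Q_j$, refine up to level $j$ on $\mathcal X\times Q$, and set

$$Y_j(x)=-|\mathcal Q_j|\;P^*\big(Q\cap(\hat S_{j-1}(x)\setminus\hat S_j(x))\big),\qquad m_j=a_j^2/r_j.$$

**Case (W).** Put $D(x,w)=\operatorname{dist}(w,S_x)$, $D_j(x,w)=\operatorname{dist}(w,\hat S_j(x))$ and $I_j(x,\lambda)=\mathbb E_{w\sim P^*}G_\lambda(D_j(x,w))$. Draw $w\sim P^*$ and set

$$Y_j(x,\lambda)=G_\lambda(D_j(x,w))-G_\lambda(D_{j-1}(x,w)),\qquad m_j=a_j^2.$$

Only a small region must be refined to compute these distances. On $\mathcal E$, (3.1) and Lemma A.1(a) give a constant $C_0$ with

$$D-C_0a_j\le D_j\le D. \tag{3.2}$$

Define the candidate set

$$N_j(w)=\{(x,y)\in\hat S_j:\ \|y-w\|\le D_j(x,w)+2C_0a_j\}.$$

Since $2a_j\le a_{j-1}$, (3.2) implies $N_j(w)\subset N_{j-1}(w)$. We therefore compute $D_j(\cdot,w)$ and $N_j(w)$ recursively, refining only on $N_{j-1}(w)$. Outside $\mathcal E$, quantities left undefined by this recursion are given arbitrary values.

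**Algorithm 1.**

1. Open all level-$j_0$ cells. If $\hat S_{j_0}=\emptyset$, set $\hat V=0$ and go to step 4.
2. If $\theta=\infty$, refine everywhere up to level $j_1$ and set $\hat V(x)=V\big(\overline{\hat S_{j_1}(x)}\big)$.
3. If $\theta<\infty$, let $\hat I=I_{j_0}+\sum_{j=j_0+1}^{j_1}\bar Y_j$, where $\bar Y_j$ averages $n_j=\lceil K\Lambda^2m_j/\xi^2\rceil$ independent samples of $Y_j$. Take grids of mesh $\xi$ for $x$ and $\lambda$.
   - In (D), set $\hat V(x)=\Psi(\hat I(x))$, with $\hat I$ clipped to $[0,1]$.
   - In (W), set $\hat V(x)=\min_\lambda\{\lambda\epsilon^p+\hat I(x,\lambda)\}$.
   - Extend $\hat V$ to $\mathcal X$ using the nearest grid point.
4. Return $\hat F=1-\hat V$, $\hat H=\{\hat F>\alpha\}$ and $\hat L=\mathcal X\setminus\hat H$.

## 4. Theoretical analysis

We first state the accuracy and cost of the method. All proofs are in the Appendix.

**Theorem 4.1.** *Consider (D), (W) or (M). In case (W) with $q\notin\{1,2,\infty\}$, assume $k=0$. For every $f\in\mathcal F$, Algorithm 1, rescaled as in Section 3, satisfies $\sup_x|\hat F(x)-F(x)|\le\xi$ with probability at least $1-\delta$. In particular it is $\xi$-accurate. Moreover,*

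$$\mathbb E_fT\le C\,\xi^{-2-\kappa/\nu}\Lambda^4.$$

For the lower bounds we use one setting for all three families.

- **(A3)** $\Omega$ is the Euclidean unit ball, $P^*$ has a radial density, and $V(\{w\in\Omega:|w|\ge\rho_0\})<1-\alpha$ for some $\rho_0<1$. Also, $B$ is large enough and $\tau$ is small enough.

Uniform and truncated normal references are allowed. The inequality in (A3) ensures that a design can be reliable while having some failures. It holds for all sufficiently small $\epsilon$.

**Theorem 4.2.** *Assume (A3) and let $k\ge0$. In cases (D) and (W), every $\xi$-accurate method satisfies*

$$\sup_{f\in\mathcal F}\mathbb E_fT\ge c\,\xi^{-2-\kappa/\nu}.$$

*In case (M), the same bound holds with an additional factor $\Lambda^{-C}$, for Lebesgue-almost every $\alpha$ satisfying (A3).*

These two theorems give the table in Section 1. The order $p$ and the radius $\epsilon$ of a Wasserstein ball do not affect the exponent, but its ground norm does.

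Next, call a method *interval-based* if it also outputs a jointly measurable random function $\underline f$ with the following two properties:

- For every $f\in\mathcal F$, with probability at least $1-\delta$, we have $\underline f\le f$ everywhere.
- Every $x\in\hat H$ satisfies $\inf_{P\in\mathcal A}P(\underline f(x,w)>-\xi)>\alpha$.

This covers the classification rule of [1], with any accuracy parameter $\eta\le\xi$ and any lower bounds valid over $\mathcal F$. The acquisition function is unrestricted.

**Theorem 4.3.** *Assume (A3). In cases (D) and (W), every $\xi$-accurate interval-based method satisfies*

$$\sup_{f\in\mathcal F}\mathbb E_fT\ge c\,\xi^{-2-(k+d-1)/\nu}.$$

Thus, for $d\ge2$, such methods are polynomially suboptimal for divergence and Euclidean Wasserstein balls. Finally, the upper bound also applies under GP priors, without assuming (A1) or (A2).

**Corollary 4.1.** *Let the design set be finite and $\Omega=[0,1]^d$. Suppose that each $f(x,\cdot)$ is a constant-mean GP with a Gaussian kernel or a Matérn kernel of smoothness greater than $2$. In case (D), and in case (W) with $1<q\le2$, at most $C\xi^{-2}\Lambda^4$ evaluations give $\max_xe_\alpha(x)\le\xi$ with probability at least $1-\delta$. The probability includes the prior, and $C$ depends on the prior and the number of designs.*

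## 5. Conclusion

The geometry of the candidate family determines the cost of distributionally robust LSE. Robustness leaves the exponent unchanged for divergence balls, and for Euclidean Wasserstein balls when $\nu\ge2$. For $L_1$ and $L_\infty$ transport and for the Gaussian MMD, it makes the problem as hard as learning the failure boundary.

Our results count evaluations and do not address computation time. We have not determined the logarithmic factors, the exceptional values of $\alpha$ in case (M), or the exponent for $k\ge1$ and $q\notin\{1,2,\infty\}$.

# Appendix

## A. Proofs

### A.1. Proof of Theorem 4.1

We begin with two regularity lemmas. Write $d_H$ for the Hausdorff distance. By convexity, a ball of radius $r\le1$ centered in $\Omega$ meets $\Omega$ in volume at least $cr^d$.

**Lemma A.1.** *There is $c_0\in(0,\tau]$ such that the following hold for all $f\in\mathcal F$.*

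*(a) If $f(x,w)\le c_0$, then $S_x$ contains a point within $Cf(x,w)_+$ of $w$.*

*(b) Either all $S_x$ are empty or none is. In the second case, $d_H(S_x,S_{x'})\le C|x-x'|$ and $P^*(S_x)\ge c$.*

*(c) The set $\{w\in\Omega:|f(x,w)|\le t\}$ meets any ball of radius $s$ in volume at most $Cts^{d-1}$.*

*(d) Suppose that a subset of $\{|f|\le Cr_j\}$ has diameter at most $Cr_j$ in $x$ and at most $s$ in $w$. Then it meets at most $C(1+s/r_j)^{d-1}$ level-$j$ cells.*

*Proof.* Choose $s_0\le\tau$ so that $\nabla f$ varies by at most $\tau/2$ over distance $s_0$, and put $c_0=\tau s_0/2$. If $|f(x,w)|\le\tau$ and $v$ is given by (A2), then

$$f(x,w-tv)\le f(x,w)-\tau t/2\qquad(0\le t\le s_0).$$

This proves (a).

Because $f$ is Lipschitz, (a) gives nonemptiness and the Hausdorff bound for nearby designs. Chaining along a segment extends both to all designs. The displayed inequality also shows that a nonempty $S_x$ has a point with $f\le-c_0$. It therefore contains the intersection of $\Omega$ with a ball of radius $c$ about that point. This proves (b).

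For (c), we may assume $2s\le s_0$ by covering with boundedly many balls. We may also assume $t\le\tau$, since otherwise the bound is trivial. If the intersection is nonempty, take $v$ from (A2) at one of its points. The derivative along $v$ is at least $\tau/2$ throughout the part of $\Omega$ in the ball. Each line parallel to $v$ thus meets the intersection in length at most $4t/\tau$, and Fubini's theorem gives (c).

For (d), fix $x_0$ in the $x$-projection and take a maximal $r_j$-separated subset of the $w$-projection. The balls of radius $r_j/2$ about its points are disjoint. Each meets $\Omega$ in volume at least $cr_j^d$, and $|f(x_0,\cdot)|\le Cr_j$ there. By (c), there are at most $C(1+s/r_j)^{d-1}$ such points, and each accounts for boundedly many cells. ∎

**Lemma A.2.** *In case (D), $V(S)=\Psi(P^*(S))$, where $\Psi:[0,1]\to[0,1]$ is concave and nondecreasing. It is Lipschitz on $[s_0,1]$ for every $s_0>0$, and*

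$$\Psi(s')-\Psi(s)\ge(1-\Psi(s))(s'-s)\qquad(s<s'). \tag{A.1}$$

*In cases (W) and (M), $|V(S)-V(S')|\le Cd_H(S,S')$ for nonempty closed $S,S'$.*

*Proof.* In (D), averaging $dP/dP^*$ over $S$ and over its complement does not increase the divergence. Hence, for $s=P^*(S)\in(0,1)$,

$$V(S)=\Psi(s):=\sup\Big\{t\in[0,1]:s\,\phi\Big(\frac ts\Big)+(1-s)\,\phi\Big(\frac{1-t}{1-s}\Big)\le\epsilon\Big\}.$$

The constraint is jointly convex in $(s,t)$ and holds at $t=s$. With $\Psi(0)=0$ and $\Psi(1)=1$, the function $\Psi$ is concave and has its maximum at $1$. The stated properties follow.

In (W), the claim follows from (2.1).

In (M), let $t=d_H(S,S')$ and $P\in\mathcal A$. Move the mass of $P$ on $S$ to nearest points of $S'$. Since $\|\mathsf K(\cdot,w)-\mathsf K(\cdot,w')\|_{\mathcal H}\le|w-w'|/\ell$, the embedding moves by at most $t/\ell$. Mixing in $P^*$ with weight $t/(t+\ell\epsilon)$ returns the distribution to $\mathcal A$. Thus $V(S')\ge V(S)-t/(\ell\epsilon)$, and the reverse bound follows by symmetry. ∎

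The next two lemmas bound the cost of the Wasserstein search. Assume that the failure sets are nonempty. Fix $j>j_0$, write $r=r_j$, and define

$$E_j(w)=\{(x,y):\ |f(x,y)|\le2a_{j-1},\ \ \|y-w\|\le D(x,w)+2C_0a_{j-1}\}.$$

On $\mathcal E$, this set contains $N_{j-1}(w)\cap U_{j-1}$. Let $M_j(w)$ be the number of level-$j$ cells that meet it. For a particular $w$, such as the center of a spherical boundary, $E_j(w)$ can contain the whole boundary. On average it is much smaller.

**Lemma A.3.** *If $q=2$, then $\mathbb E_{w\sim P^*}M_j(w)\le Cr^{-\kappa}$ for every $k\ge0$.*

*Proof.* Put $\bar\nu=\min\{\nu,2\}$ and $b=r^{\bar\nu/2}\ge r$. Call $(x,w,y)$ admissible if $(x,y)\in E_j(w)$. An admissible triple satisfies

$$|f(x,y)|\le\min\{\tau,Cb^2\},\qquad |y-w|^2\le D(x,w)^2+Cb^2. \tag{A.2}$$

*Step 1: an upper bound on the squared distance.* We claim that each admissible triple has a vector $g\in\mathbb R^k$, with $|g|\le C$, such that for all $(x',w')\in\mathcal X\times\Omega$,

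$$D(x',w')^2\le|y-w|^2+\langle g,\Delta x\rangle+2\langle w-y,\Delta w\rangle+C(\omega+|\Delta w|^2). \tag{A.3}$$

Here $\Delta$ denotes the primed quantity minus the unprimed one, and $\omega=|\Delta x|^{\bar\nu}+b^2$.

Take $v$ from (A2) at $(x,y)$, and set

$$u=\frac{\nabla_xf(x,y)}{\langle\nabla_wf(x,y),v\rangle},\qquad g=2\langle w-y,v\rangle u,\qquad t=\langle u,\Delta x\rangle+C_1\omega.$$

If $|t|\le\tau$, Taylor's formula and (A.2) give

$$f(x',y-tv)\le C\omega-\tau C_1\omega+C(C_1\omega)^{\bar\nu},$$

with $C$ independent of $C_1$. Choose $C_1=2C/\tau$. Since $\bar\nu>1$, there is a constant $\omega_0\in(0,1]$ such that $\omega\le\omega_0$ implies $|t|\le\tau$ and $y-tv\in S_{x'}$. In that case

$$D(x',w')^2\le|w-y+\Delta w+tv|^2.$$

Expanding the square and using $t^2\le C\omega$ proves (A.3). If $\omega>\omega_0$, then (A.3) holds after enlarging $C$, because all the other terms are bounded.

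*Step 2: approximate monotonicity.* Take two admissible triples. Apply (A.3) in both directions, add, and use (A.2). Since $\omega\le b^2(2+|\Delta x|^2/r^2)$, we obtain

$$\langle\Delta g,\Delta x\rangle-2\langle\Delta y,\Delta w\rangle\le C_2b^2\Big(1+\frac{|\Delta x|^2}{r^2}+\frac{|\Delta w|^2}{b^2}\Big).$$

Associate with each triple the vectors

$$\zeta_1=\Big(\frac xr,\frac wb\Big),\qquad \zeta_2=\Big(-\frac{rg}{b^2},\frac{2y}b\Big),\qquad \zeta=\zeta_2+(C_2+1)\zeta_1.$$

The last inequality becomes

$$\langle\Delta\zeta,\Delta\zeta_1\rangle\ge|\Delta\zeta_1|^2-C_2.$$

Consequently, $|\Delta\zeta|\le1$ forces $|\Delta\zeta_1|\le C$, and then $|\Delta\zeta_2|\le C$. In particular, $|\Delta x|\le Cr$ and $|\Delta w|+|\Delta y|\le Cb$.

*Step 3: counting.* As $r/b^2\le1/r$, the first $k$ coordinates of $\zeta$ are $O(1/r)$ and the other $d$ are $O(1/b)$. The admissible triples can therefore be split into $Cr^{-k}b^{-d}$ groups with $|\Delta\zeta|\le1$ in each.

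A random $w$ occurs in a given group with probability at most $Cb^d$. By Lemma A.1(d), the pairs $(x,y)$ of that group meet at most $C(b/r)^{d-1}$ cells. Summing over the groups gives

$$\mathbb EM_j(w)\le Cr^{-k}(b/r)^{d-1}=Cr^{-\kappa}.\qquad∎$$

**Lemma A.4.** *If $k=0$ and $1<q<\infty$, then $\mathbb E_{w\sim P^*}M_j(w)\le Cr^{-\kappa}$.*

*Proof.* We use the uniform convexity of the $L_q$-norm [21]: if $R>0$ and $\|u\|,\|u'\|\le R$, then

$$\|u+u'\|\le2R-cR^{1-\theta}\|u-u'\|^\theta. \tag{A.4}$$

Let $\Sigma$ be a finite $a_j$-net contained in the failure set. By Lemma A.1(a), every point of $E_j(w)$ is within $Ca_j$ of some $y\in\Sigma$ with $\|y-w\|\le\operatorname{dist}(w,\Sigma)+t$, where $t=Ca_j$.

Partition $\mathbb R^d$ into cubes of side $b=a_j^{1/\theta}$. For each cube $Q$ meeting $\Sigma$, let

$$W_Q=\{w\in\Omega:\operatorname{dist}(w,\Sigma\cap Q)\le\operatorname{dist}(w,\Sigma)+t\}.$$

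By Lemma A.1(d), $M_j(w)\le C(1+b/r)^{d-1}\,\#\{Q:w\in W_Q\}$. It remains to show that $\sum_Q\operatorname{vol}(W_Q)\le C$.

Let $y_Q(w)$ be the point of $\Sigma\cap Q$ nearest to $w$, with ties broken by a fixed order. Put $z_Q(w)=(w+y_Q(w))/2\in\Omega$. By the triangle inequality, $y_Q(w)$ is also nearest to $z_Q(w)$, and any point tied with it there was tied at $w$. Hence $y_Q(z_Q(w))=y_Q(w)$, so $z_Q$ is injective. On each of finitely many pieces, $z_Q$ is a homothety of ratio $1/2$. Therefore

$$\operatorname{vol}(z_Q(W_Q))=2^{-d}\operatorname{vol}(W_Q).$$

Now let $z=z_Q(w)$ with $w\in W_Q$, and let $y^*$ be a point of $\Sigma$ nearest to $z$. Put $u=y_Q(w)-z=z-w$, $u'=y^*-z$ and $R=\|u\|$. Then $\|u'\|\le R\le C$ and

$$\|u+u'\|=\|y^*-w\|\ge2R-t.$$

By (A.4), $\|y_Q(w)-y^*\|\le Cb$; this is also true if $R=0$. Since $y^*$ can be chosen to depend only on $z$, each $z$ lies in $z_Q(W_Q)$ for at most $C$ cubes $Q$. Thus $\sum_Q\operatorname{vol}(W_Q)\le C2^d\operatorname{vol}(\Omega)$. ∎

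*Proof of Theorem 4.1.* There are at most $C\xi^{-k-d}$ nodes over all levels. Gaussian tail bounds give $\mathbb P(\mathcal E^c)\le\xi^{k+d+1}$ for large $K$. Opening every cell costs at most $C\Lambda\xi^{-2-k-d}$, so $\mathcal E^c$ contributes at most $C\xi^{-2}$ to $\mathbb ET$.

From now on, condition on a noise realization in $\mathcal E$. If the failure sets are empty, then $f>c_0$ everywhere by Lemma A.1(a), and step 1 returns the exact answer. Assume they are nonempty. By (3.1) and Lemma A.1(d), for $j>j_0$,

$$U_{j-1}\text{ meets at most }Cr_j^{-k-d+1}\text{ level-}j\text{ cells}. \tag{A.5}$$

*The case $\theta=\infty$.* By (A.5), the cost is at most $C\Lambda\sum_ja_j^{-2}r_j^{-k-d+1}\le C\Lambda\xi^{-2-\kappa/\nu}$. The error is at most $C\xi$ by (3.1), Lemma A.1(a) and Lemma A.2.

*Accuracy for $\theta<\infty$.* In (D), Lemma A.1(c) gives $|Y_j|\le Ca_j/r_j$ and $\mathbb E|Y_j|\le Ca_j$. In (W), (3.2) gives $|Y_j|\le Ca_j$. In both cases,

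$$|Y_j|\le Cm_j/a_j,\qquad \mathbb EY_j^2\le Cm_j.$$

There are $O(\Lambda)$ levels, and $a_j\ge c\xi$ at each. Thus $\hat I-I_{j_1}$ is a sum of independent centered terms, each bounded by $C\xi/(K\Lambda)$, with total variance at most $C\xi^2/(K\Lambda)$. Bernstein's inequality gives

$$\mathbb P(|\hat I-I_{j_1}|>\xi)\le2e^{-cK\Lambda}.$$

For large $K$, a union bound gives $|\hat I-I_{j_1}|\le\xi$ at all $O(\xi^{-k-1})$ grid points, with probability at least $1-\delta/2$.

In (D), Lemma A.1(c) shows that $|I_{j_1}(x)-P^*(S_x)|\le C\xi$ and that $P^*(S_x)$ is Lipschitz in $x$. Since $P^*(S_x)\ge c$, Lemma A.2 yields $\sup_x|\hat F-F|\le C\xi$. In (W), the same bound follows from (3.2), Lemmas A.1(b) and A.2, and the Lipschitz dependence of the objective in (2.1) on $\lambda$. In every case $e_\alpha\le|\hat F-F|$.

*Cost for $\theta<\infty$.* Consider one sample of $Y_j$ and a level $i$ with $j_0<i\le j$.

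In (D), the sampled cube lies in a given member of $\mathcal Q_i$ with probability at most $Cr_i^d$. By (A.5), the sample opens at most $Cr_i^{1-k}$ level-$i$ cells in expectation. In (W), it opens at most $Cr_i^{-\kappa}$ in expectation, by Lemma A.3 or A.4.

Each level-$i$ cell costs $C\Lambda a_i^{-2}$ evaluations. Summing the geometric series over $i$, one sample costs at most $C\Lambda r_j^{-\kappa}/m_j$ in expectation in both cases. Since $m_j\ge c\xi^2$, we have $n_j\le C\Lambda^2m_j/\xi^2$. The total expected cost is therefore at most

$$C\Lambda^3\xi^{-2}\sum_{j=j_0}^{j_1}r_j^{-\kappa}\le C\Lambda^4\xi^{-2-\kappa/\nu}.\qquad∎$$

### A.2. Proof of Theorem 4.2

We use the following form of the standard change-of-measure argument (see [22]).

**Lemma A.5.** *Suppose that $f_1-f_0,\dots,f_J-f_0$ have disjoint supports and are bounded by $2a$ in absolute value. Suppose that events $E_i$, determined by the output of a method, satisfy $\mathbb P_{f_0}(E_i)-\mathbb P_{f_i}(E_i)\ge1/10$. Then $\mathbb E_{f_0}T\ge cJ/a^2$.*

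*Proof.* We may assume $\mathbb E_{f_0}T<\infty$. Let $T_i$ count the evaluations in the $i$th support. By the chain rule, the Kullback–Leibler divergence between the two laws of the run is at most $2a^2\sigma^{-2}\mathbb E_{f_0}T_i$. By Pinsker's inequality it is at least $1/50$. Sum over $i$. ∎

**The base function.** Put $\beta=1-\alpha$. Let $e=(1,\dots,1)/\sqrt d$ in case (W) with $q<2$, and $e=(1,0,\dots,0)$ otherwise. In (W), every $v\perp e$ satisfies

$$\|e+v\|\ge\|e\|,\qquad\text{and}\qquad\|e+v\|\le\|e\|+C|v|^\theta\ \text{ if }|v|\le c, \tag{A.6}$$

where $|v|^\infty=0$. This is direct for $q\ge2$ and $q=1$. For $1<q<2$, the norm is smooth near $e$ and its gradient at $e$ is parallel to $e$.

In (M), let $\gamma(w)=|w|$. In (D) and (W), interpolate between $\langle e,w\rangle$ and $|w|$ using a smooth angular cutoff supported near $e$. This gives a positively homogeneous function $\gamma$, smooth away from $0$, such that

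$$\sqrt{\rho_0}\,|w|\le\gamma(w)\le|w|,\qquad \gamma(w)=\langle e,w\rangle\ \text{ on an open cone around }e.$$

Define $S^\rho=\{w\in\Omega:\gamma(w)\ge\rho\}$. By (A3), $V(S^{\rho_0})<\beta$. Choose $\rho_1\in(0,\rho_0)$ with $P^*(S^{\rho_1})>\beta$. By Lemma A.2 and the intermediate value theorem, there is $\rho\in[\rho_1,\rho_0]$ with

$$V(S^\rho)=\beta-2\xi. \tag{A.7}$$

Let $f_0(x,w)=\rho-\chi(\gamma(w))$, where $\chi$ is smooth and nondecreasing, vanishes near $0$, and equals the identity on $[\rho_1/2,\infty)$. Every failure set of $f_0$ is $S^\rho$, so $F\equiv\alpha+2\xi$.

**The alternatives.** For small $a>0$, put $r=a^{1/\nu}$. Take a $5r$-separated set $\{x_i\}$ of at least $cr^{-k}$ designs. Let $\psi:\mathbb R^{k+d}\to[0,1]$ be smooth, equal to $1$ on the unit ball and supported in the ball of radius $2$. For a $5r$-separated set $Z$, define

$$f_Z=f_0-2a\sum_{z\in Z}\psi\Big(\frac{\cdot-z}r\Big),\qquad f_i(x,w)=f_0(x,w)-2a\,\psi\Big(\frac{x-x_i}r,0\Big).$$

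The derivatives of order $s$ of these perturbations are $O(r^{\nu-s})$. Their $\nu$-Hölder norms are therefore bounded, and their $C^1$ norms tend to zero with $a$. The zero set of $f_0$ lies in $\{|w|\le\sqrt{\rho_0}\}$, and the inward radial derivative of $f_0$ near it is at least $\sqrt{\rho_0}$. Hence all these functions belong to $\mathcal F$ for fixed large $B$ and small $\tau$.

**The effect on $V$ in (D) and (W).** Let $\Gamma$ be the disk of radius $t_0$ about $\rho e$ in the hyperplane $\{\langle e,w\rangle=\rho\}$. For $d=1$, it is a point of unit area. Choose the constant $t_0$ so small that the ball of radius $10dt_0$ about $\rho e$ lies in $\Omega$ and in the cone. In (W), also require $2t_0\|e\|\le\epsilon$.

**Lemma A.6.** *There is $c_1\in(0,t_0/2]$ with the following property. Let $S'\supset S^\rho$ be closed, and let $\Gamma'\subset\Gamma$ have area at least a fixed positive constant. Suppose that for each $y\in\Gamma'$:*

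- *in (D), $S'$ contains the segment from $y$ to $y-ae$;*
- *in (W), $S'$ contains $y'-ae$ for some $y'\in\Gamma$ with $|y'-y|\le c_1a^{1/\theta}$.*

*Then $V(S')\ge\beta-2\xi+ca$ for all small $a$.*

*Proof.* In (D), $P^*(S'\setminus S^\rho)\ge ca$, and (A.1) applies.

In (W), let $D$ and $D'\le D$ be the distances to $S^\rho$ and $S'$. Consider the points $w=y-te$ with $y\in\Gamma'$ and $t\in[t_0,2t_0]$. They form a set of $P^*$-measure at least $c$. For small $c_1$, (A.6) gives

$$D(w)=t\|e\|\le\epsilon,\qquad D'(w)\le\|(t-a)e+y'-y\|\le(t-a/2)\|e\|.$$

We may assume $V(S')\le(1+\beta)/2$. Let $\lambda$ attain the minimum in (2.1) for $S'$. The objective is at least $1-C\lambda$, so $\lambda\ge c$. At the points above, $\lambda D^p\le1$, and hence

$$G_\lambda(D')-G_\lambda(D)\ge\lambda D^{p-1}(D-D')\ge ca.$$

This difference is nonnegative everywhere. Using the same $\lambda$ in (2.1) for $S^\rho$ gives $V(S')-V(S^\rho)\ge ca$. ∎

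**The effect on $V$ in (M).** Here one additional failure point is enough.

**Lemma A.7.** *In case (M), for almost every $\alpha$ satisfying (A3), there are $\rho$ satisfying (A.7) and $a\in[\xi,C\xi\Lambda^d]$ such that*

$$V(S^\rho\cup\{w\})\ge\beta+2\xi\qquad\text{whenever }|w|=\rho-a.$$

*Proof.* The function $R(t)=\max\{s\in[0,1]:V(S^s)\ge t\}$ is monotone on $(V(S^1),1)$. It therefore has a finite derivative at almost every point. Assume that $\beta$ is such a point, and put $\rho=R(\beta-2\xi)$ and $\rho'=R(\beta+2\xi)$. By continuity, (A.7) holds and $V(S^{\rho'})=\beta+2\xi$. Moreover, $0<\rho-\rho'\le C\xi$.

*Step 1: a nearly feasible distribution with mass on the boundary.* By weak compactness of $\mathcal A$, some $P\in\mathcal A$ attains $V(S^{\rho'})$. Averaging over the orthogonal group, we may take $P$ radial. Let $m$ be its mass in the shell $\{\rho'\le|w|<\rho\}$. Push this mass radially onto the sphere $\{|w|=\rho\}$, and call the resulting distribution $Q$. Then $Q(S^\rho)=\beta+2\xi$.

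Put $g=\mu_Q-\mu_{P^*}$. Mass has moved by at most $C\xi$, so $\|g\|_{\mathcal H}\le\epsilon+C\xi$. By (A.7), $Q\notin\mathcal A$. The mixture of $Q$ and $P^*$ with weight $\epsilon/\|g\|_{\mathcal H}$ on $Q$ does lie in $\mathcal A$. Thus

$$\|g\|_{\mathcal H}\ge\epsilon\,\frac{\beta+2\xi}{\beta-2\xi}\ge\epsilon(1+4\xi).$$

On the other hand,

$$\epsilon^2\ge\|g+\mu_P-\mu_Q\|_{\mathcal H}^2\ge\|g\|_{\mathcal H}^2-2\int g\,d(Q-P).$$

The function $g$ is radial, say $g(w)=g_0(|w|)$, and $|g_0'|,|g_0''|\le C$. It follows that

$$4\epsilon^2\xi\le\int g\,d(Q-P)=g_0'(\rho)\int_{\rho'\le|w|<\rho}(\rho-|w|)\,dP+O(\xi^2).$$

The last integral lies in $[0,Cm\xi]$. Hence $mg_0'(\rho)\ge c$.

*Step 2: concentrating boundary mass.* Let $\pi$ be the uniform distribution on the sphere of radius $\rho$, so that $Q\ge m\pi$. Put $n=\lceil\Lambda\rceil$. The polynomials of degree at most $n$ form a subspace of $L^2(\pi)$ of dimension $M\le(n+1)^d$. Let $\Pi$ be its reproducing kernel. Symmetry gives $\Pi(y,y)=M$, and the Cauchy–Schwarz inequality gives $|\Pi|\le M$.

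Fix $y$ on the sphere. The signed measure

$$\omega=\big(\delta_y-\Pi(y,\cdot)\pi\big)/M$$

has total variation at most $2$ and annihilates polynomials of degree at most $n$. On the sphere, $\mathsf K(w,w')=\exp(-\rho^2/\ell^2)\exp(\langle w,w'\rangle/\ell^2)$. Taylor's formula for the exponential then gives, for small $\xi$,

$$\|\mu_\omega\|_{\mathcal H}^2=\iint\mathsf K\,d\omega\,d\omega\le\frac{4\ell^{-2(n+1)}}{(n+1)!}\le\xi^2.$$

*Step 3: moving the atom.* Let $w=(1-a/\rho)y$ and

$$Q'=Q+m\omega+\frac mM(\delta_w-\delta_y).$$

Since $Q\ge m\pi$ and $|\Pi|\le M$, this is a probability measure. It satisfies $Q'(S^\rho\cup\{w\})\ge\beta+2\xi$. By Step 1,

$$\Big\|g+\frac mM\big(\mathsf K(\cdot,w)-\mathsf K(\cdot,y)\big)\Big\|_{\mathcal H}^2\le\epsilon^2+C\xi-\frac{ca}M+\frac{Ca^2}M.$$

For $a=KM\xi$, the right side is at most $(\epsilon-\xi)^2$. Step 2 now gives $Q'\in\mathcal A$. ∎

*Proof of Theorem 4.2.* We construct at least $cr^{-\kappa}$ alternatives whose differences from $f_0$ have disjoint supports. Each will have $F(x_i)\le\alpha-2\xi$ at its associated design $x_i$.

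*(D), and (W) with $\kappa=k$.* Take $a=K\xi$ and use the functions $f_i$. The failure set of $f_i$ at $x_i$ is $S^{\rho-2a}$, so Lemma A.6 applies.

*(W) with $\kappa>k$.* Here $\nu<\theta$. Take $a=K\xi$ and a cubic lattice of spacing $5r$ in the hyperplane of $\Gamma$. Put

$$m=\Big\lfloor\frac{c_1a^{1/\theta}}{5r\sqrt d}\Big\rfloor,$$

which tends to infinity as $\xi\to0$. Split the lattice into the $m^{d-1}$ cosets of its sublattice of spacing $5rm$. For each $x_i$ and each coset, use $f_Z$ with

$$Z=\{(x_i,y'-ae):y'\in\Gamma\text{ belongs to the coset}\}.$$

We have $f_Z=-a$ on $Z$. Every point of the hyperplane is within $c_1a^{1/\theta}$ of each coset. Thus Lemma A.6 applies, with $\Gamma'$ the concentric disk of radius $t_0/2$. The number of alternatives is at least $cr^{-k}m^{d-1}\ge cr^{-\kappa}$.

*(M).* Take $\rho$ and $a$ from Lemma A.7. Use $f_Z$ with $Z=\{(x_i,w)\}$, where $w$ ranges over a maximal $5r$-separated subset of $\{|w|=\rho-a\}$. Again $f_Z=-a$ on $Z$. There are at least $cr^{-k-d+1}=cr^{-\kappa}$ alternatives.

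For a $\xi$-accurate method, the event $\{x_i\in\hat H\}$ has probability at least $9/10$ under $f_0$ and at most $1/10$ under the corresponding alternative. Lemma A.5 yields

$$\mathbb E_{f_0}T\ge ca^{-2}r^{-\kappa}=ca^{-2-\kappa/\nu}.$$

Substituting the chosen $a$ proves the theorem. ∎

### A.3. Proof of Theorem 4.3

Use $f_0$ and $\Gamma$ from Section A.2, with $a=K\xi$. Choose at least $cr^{1-d}$ points $y_j$ that are $5r$-separated and lie in the concentric disk of radius $t_0/2$. Define

$$W_j=\{y-te:\ y\in\Gamma,\ |y-y_j|\le r/2,\ 0\le t\le a\}.$$

Let $E_{ij}$ be the event that $\underline f(x_i,w)>-\xi$ for some $w\in W_j$. It is measurable after completing the probability space.

For small $\xi$ we have $a\le r/2$. The alternative $f_Z$ with $Z=\{(x_i,y_j)\}$ is then at most $-a\le-\xi$ on $\{x_i\}\times W_j$. Under this alternative, $E_{ij}$ has probability at most $1/10$.

Under $f_0$, with probability at least $4/5$, both $\underline f\le f_0$ and $\hat H=\mathcal X$ hold. We claim that, on this event, $E_{ij}$ occurs for at least half of the indices $j$, for each $i$.

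Suppose otherwise, and let $W$ be the union of those $W_j$ for which $E_{ij}$ fails. The set $\{w:\underline f(x_i,w)\le-\xi\}$ contains $S^{\rho+\xi}\cup W$. By Lemmas A.2 and A.6,

$$V(S^{\rho+\xi}\cup W)\ge V(S^\rho\cup W)-C\xi\ge\beta-C\xi+ca>\beta$$

for large $K$. This contradicts $x_i\in\hat H$ and proves the claim.

The average of $\mathbb P_{f_0}(E_{ij})$ over all pairs is therefore at least $2/5$. At least a quarter of the pairs must satisfy $\mathbb P_{f_0}(E_{ij})\ge1/5$. Applying Lemma A.5 to these pairs gives

$$\mathbb E_{f_0}T\ge ca^{-2}r^{-k-d+1}\ge c\,\xi^{-2-(k+d-1)/\nu}.\qquad∎$$

### A.4. Proof of Corollary 4.1

Fix a design. For some fixed $\nu>2$, its sample path almost surely has finite $\nu$-Hölder norm. We use Bulinskaya's lemma [23, Proposition 6.11]: a $C^1$ random field from an open subset of $\mathbb R^s$ to $\mathbb R^{s+1}$, with uniformly bounded one-point densities, almost surely has no zero.

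Apply it to the pair consisting of $f$ and its tangential gradient, on the relative interior of each face of the cube, including the cube itself. This pair is a nondegenerate stationary Gaussian field. Also, $f$ is almost surely nonzero at the vertices. Thus, almost surely, $f$ has a positive derivative at each of its zeros in some direction tangent to the smallest face containing that zero. The same direction works at nearby points of $\Omega$. By compactness, (A2) holds for some $\tau>0$.

The class $\mathcal F$ grows as $B$ increases and $\tau$ decreases. We can therefore fix $B$ and $\tau$ so that, with probability at least $1-\delta/2$, the paths of all $n$ designs belong to $\mathcal F$.

Run Algorithm 1 for each design with $k=0$ and failure probability $\delta/(4n)$. Here $\kappa=0$. Abort a run when it reaches $4n/\delta$ times the expected-cost bound of Theorem 4.1. Markov's inequality and a union bound give total failure probability at most $\delta$. ∎
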